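# Tight Bounds for the Sample Complexity of Approximate Inverse Reinforcement Learning from Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) asks for a reward under which a given policy is optimal in a Markov Decision Process (MDP). Komanduru and Honorio proved that this can require $\Omega(n\log n)$ observed transitions in a $\beta$-strictly separable problem with $n$ states. We determine how far their bound can be improved, both for exact recovery and when the reward may fail on a fraction $\alpha$ of the states. With their expert, perturbation radius and margin, exact recovery takes $\Theta(n^3\log n)$ transitions, and approximate recovery takes $\Theta(n^3\log^4(1/\alpha)/\log^3 n)$. We obtain a similar formula for arbitrary dynamics. It shows that no linear lower bound holds at a fixed margin and tolerance: with $k$ actions and discount $\gamma$, the number of trajectories needed is $n^{1-\Theta(\sqrt{(1-\gamma)\beta}/\log(k/\alpha))}$. The lower bounds use an ensemble whose Bellman margins have matching moments.

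## 1 Introduction

In reinforcement learning the reward is given and a policy is sought. Inverse reinforcement learning [1] starts from the policy of an expert and seeks a reward that explains it. When the reward depends only on the state, the answer depends on the transition probabilities, which must usually be learned from trajectories.

This statistical problem has several formulations. One is to estimate the whole set of feasible state-action rewards [2, 3]. Another is to fit a parametric reward to a stochastic expert [4]. We follow Komanduru and Honorio [5, 6], who ask for one state-only reward that makes the expert strictly optimal, assuming that some reward of unit $\ell_1$ norm does so with margin $\beta$. For a fixed discount, the upper bound of [5] has order $n^2\beta^{-2}\log(nk)$, divided by a reachability probability. The lower bound of [6] has order $\log n/(n^2\beta^2)$ for $\beta\lesssim n^{-3/2}$, and is $n\log n$ at the end of this range.

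A random trajectory needs about $n\log n$ steps just to visit every state. This raises two questions about [6]. How large is the true complexity in its setting? How much of that complexity remains when the reward need not explain every state?

We answer both with one formula. Let $\alpha$ be the tolerated fraction of unexplained states, so that $\alpha=1/n$ is exact recovery. For a normalized margin $b$, put
$$
\ell=\log\frac k\alpha,\qquad L=\ell+\log(1+nb),\qquad \kappa=\frac{\sqrt b\,L}{\ell}. \tag{1.1}
$$
We prove that the minimax sample complexity has order
$$
N\,\frac{\ell^4}{b^2L^3}\,e^{-\Theta(\kappa)}. \tag{1.2}
$$
For independent trajectories of an arbitrary MDP, $N=nk$ and $b=(1-\gamma)\beta$. For a single trajectory of a nearly uniform MDP, as in [6], $N=n^2k$ and $b=n\beta$. Thus the bound of [6] can be raised by a factor of order $n^2$ in its own setting, and no further. At a fixed margin and tolerance, on the other hand, a reward can explain almost all states although almost none have been visited. To our knowledge, neither side of (1.2) was known for IRL.

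Our lower bound combines an Assouad-type argument with moment matching [7, 8, 9]. The Chebyshev extremal problem that we use underlies the work of Wu and Yang on support size [10]. Counting the coins or hypotheses on one side of a threshold is studied in [11, 12]. The closest statistical result is that of Carpentier, Delattre, Roquain and Verzelen [13]. They also use Chebyshev polynomials, and obtain the rate $\log^2(1/\alpha)/\log^{3/2}n$ for estimating the least of $n$ Gaussian means when a fraction $\alpha$ attain it. This is the scalar counterpart of the factor $\ell^4/L^3$. In IRL the unknown is an $n$-dimensional reward, which changes $\log n$ into $L$. The observations are also discrete, which produces the sublinear regime.

Section 2 fixes the notation and the two sampling models. Section 3 constructs the ensemble, and Section 4 derives the lower bound from it. Section 5 proves the matching upper bound and works out the consequences.

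## 2 Preliminaries and Notation

An IRL problem is a tuple $(S,A,\{P_a\},\gamma)$ with the following parts.

- $S$ is a set of $n$ states.
- $A=\{a_1,\dots,a_k\}$ is a set of $k\ge2$ actions. The expert always plays $a_1$.
- $P_a$ is the transition matrix of action $a$, with $i$-th row $P_a(i)$.
- $\gamma\in(0,1)$ is the discount factor.

We write $e_u$ for the indicator vector of state $u$ and $\mathbf 1$ for the all-ones vector. For $a\ne a_1$, let
$$
F_{ai}=(P_{a_1}(i)-P_a(i))(I-\gamma P_{a_1})^{-1}.
$$
Under a reward $R\in\mathbb R^n$, the expert's $Q$ function satisfies $Q(i,a_1)-Q(i,a)=\gamma F_{ai}R$. The expert is the unique optimal policy exactly when all these numbers are positive [1].

**Definition 2.1 ($\beta$-strict separability [5]).** A problem is *$\beta$-strictly separable* if some $R^*$ with $\|R^*\|_1=1$ satisfies $F_{ai}R^*\ge\beta$ for all $i$ and all $a\ne a_1$.

**Definition 2.2 ($\alpha$-accuracy).** A reward $R$ leaves state $i$ *unexplained* if $F_{ai}R\le0$ for some $a\ne a_1$. It is *$\alpha$-accurate* if it leaves fewer than $\alpha n$ states unexplained.

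We consider two sampling models. In both, the learner knows $n,k,\gamma,\beta,\alpha$.

**Model G (general dynamics).** The matrices $P_a$ are arbitrary. The learner receives $m$ trajectories, each beginning with an independent uniform state and a uniform first action. It chooses the later actions and the length of each trajectory. We set $N=nk$ and $b=(1-\gamma)\beta$.

**Model U (the setting of [6]).** Every row of $P_{a_1}$ is $\mathbf 1/n$. Every other row lies within Euclidean distance $1/\sqrt{2n(n-1)}$ of $\mathbf 1/n$. The learner observes $m$ transitions of one trajectory, with a uniform initial state and uniformly random actions. We set $N=n^2k$ and $b=n\beta$.

In Model U we have $F_{ai}=\mathbf 1/n-P_a(i)$. A zero-sum vector of norm $r$ has entries of size at most $r\sqrt{(n-1)/n}$, so all transition probabilities lie in $[1/(4n),2/n]$. Hence, given the earlier state-action pairs,
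$$
\frac1{4nk}\le\mathbb P\bigl(\text{the next pair is }(i,a)\bigr)\le\frac4{nk}\qquad(a\ne a_1). \tag{2.1}
$$
This is all we use about the actions. It also holds if $k=2$ and $a_2$ is always played, as in [6].

Let $m^*$ be the least $m$ for which some learner returns an $\alpha$-accurate reward with probability at least $1/2$ on every $\beta$-strictly separable problem of the model. We define $\ell,L,\kappa$ by (1.1), and note that $\ell^4/(b^2L^3)=L/\kappa^4$.

Throughout, $c_0>0$ is a sufficiently small absolute constant, and we assume
$$
1/n\le\alpha\le c_0,\qquad \beta\le c_0\ \text{ in Model G},\qquad n\beta\le c_0\ \text{ in Model U}. \tag{2.2}
$$
In particular, $b$ is small, while $n$ and $\ell$ are large. The letters $c,C$ denote positive absolute constants, which we do not optimize.

For a binomial or Poisson variable $X$ with mean $\mu$, we use the Chernoff bounds $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(X\ge2\mu')\le e^{-\mu'/3}$ for $\mu'\ge\mu$.

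The Chebyshev polynomial $T_j(y)=2^{j-1}\prod_{r=1}^j(y-\rho_r)$ has all its roots in $[-1,1]$. On this interval it is bounded by $1$ in absolute value and alternates between $1$ and $-1$ at $j+1$ points. Since $T_j(\cosh t)=\cosh jt$, it increases on $[1,\infty)$, and
$$
T_j(1+v)\le e^{j\sqrt{2v}}\quad(v\ge0),\qquad T_j(1+v)\ge\tfrac12e^{j\sqrt v}\quad(0\le v\le1). \tag{2.3}
$$

## 3 Moment-Matching Construction

We divide part of the state space into groups, each with a hidden sign. A few states in each group can be explained only by a reward that gets this sign right. The other states serve to conceal them.

Let
$$
q=\Bigl\lceil4nb+\frac1{1000\alpha}\Bigr\rceil,\qquad s=\Bigl\lfloor\frac n{4q}\Bigr\rfloor .
$$
By (2.2) we have $q\le n/400$, and so
$$
100\le s\le\frac1{16b},\qquad \frac n8\le sq\le\frac n4. \tag{3.1}
$$
Form $s$ disjoint groups of $2q$ states. In each group, give $q$ states the label $\tau_i=1$ and the others the label $\tau_i=-1$. The remaining states form the *core*, in which we choose distinct states $g,z,y_1,\dots,y_s$. All of this is known to the learner.

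The hidden parameters are signs $\sigma\in\{\pm1\}^s$ and numbers $x_{ia}\in[0,1]$, one for each group state $i$ and each $a\neq a_1$. They are *admissible* if $x_{ia}\ge32b$ whenever $i$ lies in group $t$ and $\tau_i\ne\sigma_t$. For $i$ in group $t$, put
$$
D_{ia}=\tfrac14x_{ia}(e_g-e_z)+\tfrac14\tau_i(e_{y_t}-e_z).
$$

In Model G, the rows at a state $i$ of group $t$ are
$$
P_{a_1}(i)=\tfrac14e_g+\tfrac14e_{y_t}+\tfrac12e_z,\qquad P_a(i)=P_{a_1}(i)-D_{ia}.
$$
At a core state $u$, set $P_{a_1}(u)=(1-8b)e_u+8b\,e_g$. For $a\ne a_1$, set $P_a(u)=e_u$ if $u\ne g$, and $P_a(g)=e_z$. Every transition ends in the core, whose dynamics do not depend on the hidden parameters.

In Model U, for $a\ne a_1$, set $P_a(i)=(\mathbf 1-D_{ia})/n$ at group states and $P_a(u)=(\mathbf 1-\frac14(e_g-e_z))/n$ at core states. Since $\|D_{ia}\|_2^2\le6/16<1/2$, these rows lie in the required ball.

**Lemma 3.1.** *In both models, $F_{ai}$ is a positive multiple of $D_{ia}$ at each group state. Admissible parameters give a $\beta$-strictly separable problem.*

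*Proof.* Let $R^\sigma=\frac12e_g+8b\sum_t\sigma_te_{y_t}$. By (3.1), $\|R^\sigma\|_1\le1$, so normalizing it can only increase positive margins. Admissibility gives
$$
D_{ia}R^\sigma=x_{ia}/8+2b\,\tau_i\sigma_t\ge2b.
$$
In Model U we have $F_{ai}=D_{ia}/n$. The margin is at least $2\beta$ at group states and equals $1/(8n)\ge\beta$ at core states.

In Model G, the value function $V=(I-\gamma P_{a_1})^{-1}R$ of any reward satisfies
$$
(1-\gamma+8\gamma b)V(u)=R(u)+8\gamma b\,V(g)
$$
on the core. All rows are supported on the core, so for every state $i$,
$$
F_{ai}=\frac{P_{a_1}(i)-P_a(i)}{1-\gamma+8\gamma b}.
$$
The denominator is at most $2(1-\gamma)$. Applied to $R^\sigma$, the numerator gives at least $2b$ at group states, $1/2$ at $g$, and at least $8b(\frac12-8b)\ge2b$ at the other core states. Every margin is therefore at least $b/(1-\gamma)=\beta$. ∎

Call a group state *tight* if $x_{ia}=0$ for some $a$. The next lemma hides tight states from all low-order moments.

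**Lemma 3.2.** *Let $j\ge1$ be an integer, $W\ge64b$, and $0<p\le\exp(-16j\sqrt{b/W})$. There are probability measures $\mu_0$ on $[32b,W]$ and $\mu_1$ on $\{0\}\cup[32b,W]$ with the same first $j$ moments and with $\mu_1(\{0\})=p$.*

*Proof.* Let $f(x)=T_j\bigl((W+32b-2x)/(W-32b)\bigr)$. Choose $32b=x_0<\dots<x_j=W$ with $f(x_r)=(-1)^r$. By Lagrange interpolation, every polynomial $\varphi$ of degree at most $j$ satisfies
$$
\varphi(0)=\sum_r\omega_r\varphi(x_r),\qquad \omega_r=\prod_{r'\ne r}\frac{x_{r'}}{x_{r'}-x_r}.
$$
The weights sum to $1$, and $\omega_r$ has sign $(-1)^r$. Let $\omega_r^\pm$ be their positive and negative parts, and let $Z=\sum_r\omega_r^+$. By (2.3),
$$
Z\le\sum_r|\omega_r|=f(0)\le T_j(1+128b/W)\le1/p.
$$
The probability measures
$$
\mu_0=\frac1Z\sum_r\omega_r^+\delta_{x_r},\qquad \tilde\mu=\frac1Z\Bigl(\delta_0+\sum_r\omega_r^-\delta_{x_r}\Bigr)
$$
have the same first $j$ moments. Take $\mu_1=pZ\tilde\mu+(1-pZ)\mu_0$. ∎

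We apply the lemma with
$$
j=\Bigl\lfloor\min\Bigl\{L,\frac{\ell}{32\sqrt b}\Bigr\}\Bigr\rfloor,\qquad W=\Bigl(\frac{32j}{\ell}\Bigr)^2b,\qquad p=\frac{10^6\alpha}{k}.
$$
Here $j\ge\ell/2$, so $256b\le W\le1$. Also $p=10^6e^{-\ell}\le e^{-\ell/2}=\exp(-16j\sqrt{b/W})$, as required. Since $\ell/\sqrt b=L/\kappa$, we have
$$
j\le L,\qquad L/j\le2+64\kappa. \tag{3.2}
$$

To draw a problem from the ensemble, first draw $\sigma$ uniformly. Then draw the $x_{ia}$ independently, from $\mu_1$ if $\tau_i$ equals the sign of its group and from $\mu_0$ otherwise. These parameters are always admissible.

## 4 Analysis of the Construction and Sample Complexity Lower Bound

We first study a simpler experiment. Put
$$
\lambda_0=2^{-20}e^{-5-128\kappa}\,\frac{\ell^4}{b^2L^3}.
$$
For each group state $i$ and each $a\ne a_1$, we observe a vector of independent Poisson counts. Its mean is $\lambda_0P_a(i)$ in Model G and $\lambda_0nP_a(i)$ in Model U. Given the parameters, the vectors are independent.

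**Lemma 4.1.** *Let $\mathcal M_\pm$ be the law of the counts of group $t$ given $\sigma_t=\pm1$. The total variation distance between $\mathcal M_+$ and $\mathcal M_-$ is at most $1/4$.*

*Proof.* Fix a pair $(i,a)$, and let $Q_x$ be the law of its counts when $x_{ia}=x$. Only the means at $g$ and $z$ depend on $x$. Each changes by $\lambda_0x/4$ and is at least $\lambda_0/4$ at $x=0$. The Poisson mass function therefore gives
$$
\sum\frac{Q_xQ_{x'}}{Q_0}=e^{\lambda'xx'}\qquad\text{for some }0\le\lambda'\le\lambda_0/2.
$$
Write $Q_\mu=\int Q_x\,d\mu(x)$. Expanding the exponential and using the matching moments,
$$
\sum\frac{(Q_{\mu_0}-Q_{\mu_1})^2}{Q_0}
=\sum_{r>j}\frac{\lambda'^r}{r!}\Bigl(\int x^r\,d(\mu_0-\mu_1)\Bigr)^2
\le\sum_{r>j}\frac{(\lambda_0W^2)^r}{r!}.
$$
By (3.2), $\lambda_0W^2=e^{-5-128\kappa}j^4/L^3\le je^{-1-2L/j}$. For $0\le v\le j$ we have $\sum_{r\ge j}v^r/r!\le(ev/j)^j$. The last sum is thus at most $e^{-2L}$. Since $Q_{\mu_1}\ge pQ_0$, it follows that
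$$
\chi^2(Q_{\mu_0}\|Q_{\mu_1})\le e^{-2L}/p.
$$

From $q\le4(1+nb)/\alpha$ we get $qk/p\le e^{2L}/20$. Let $\mathcal M_1$ be the law of the group's counts when all its $x_{ia}$ are drawn from $\mu_1$. Each of $\mathcal M_\pm$ differs from this product law in fewer than $qk$ factors. Hence
$$
\chi^2(\mathcal M_\pm\|\mathcal M_1)\le e^{1/20}-1<1/16.
$$
Total variation is at most $\frac12\sqrt{\chi^2}$, so both laws are within $1/8$ of $\mathcal M_1$. ∎

**Lemma 4.2.** *Let $\hat\sigma\in\{\pm1\}^s$ be any randomized function of the counts. With probability at least $0.9$, the groups with $\hat\sigma_t\ne\sigma_t$ contain at least $\alpha n$ tight states in total.*

*Proof.* By Lemma 4.1 we can write $\mathcal M_\pm=\frac34\mathcal M+\frac14\mathcal M'_\pm$ for probability measures $\mathcal M,\mathcal M'_\pm$. Thus each group, independently with probability $3/4$, has counts drawn without reference to its sign. Given the counts and the set of such groups, their signs are independent and uniform. The number of wrong signs therefore stochastically dominates $\mathrm{Bin}(s,3/8)$. By Hoeffding's inequality it is at least $s/4$, except with probability $e^{-s/32}<0.05$.

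The number of tight states in a group is $\mathrm{Bin}(q,\theta)$, where
$$
\theta=1-(1-p)^{k-1}\ge(k-1)p/2\ge10^6\alpha/4.
$$
Since $q\theta\ge250$, this number is below $q\theta/2$ with probability at most $e^{-31}$. By Markov's inequality, the probability that this happens in $s/8$ or more groups is less than $0.05$.

Outside these two events, at least $s/8$ groups have both a wrong sign and at least $q\theta/2$ tight states. Together they contain at least $sq\theta/16\ge n\theta/128\ge\alpha n$ tight states. ∎

To pass from counts to trajectories we need the elementary estimate
$$
n\lambda_0\ge100\log(nk), \tag{4.1}
$$
which is checked in Appendix A.1.

**Theorem 4.1.** *Assume (2.2), and let $m\le N\lambda_0/20$. In either model, for every learner there is a $\beta$-strictly separable problem on which its output fails to be $\alpha$-accurate with probability at least $0.8$. This holds even if $P_{a_1}$ is known.*

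*Proof.* We first show that the learner's data can be simulated from the counts, except on an event of probability at most $0.1$. This is trivial for $m=0$, so let $m\ge1$.

In Model G, generate counts with mean $\lambda_0P_a(i)$ for the known rows as well. List all counted triples (state, action, next state) in random order. This gives a $\mathrm{Poi}(N\lambda_0)$ number of independent first transitions with the correct law. Since $N\lambda_0\ge20m$, there are fewer than $m$ with probability at most $e^{-20/8}<0.1$. The rest of each trajectory stays in the core and can be simulated under any choice of actions.

In Model U, attach to each pair $(i,a)$ an infinite list of independent draws from $P_a(i)$. A trajectory is generated by reading the next unused entry at each visit. For a hidden row, the counts in random order supply the first $\mathrm{Poi}(n\lambda_0)$ entries. By (2.1), the number of visits to the pair is dominated by a binomial variable of mean at most $n\lambda_0/4$. Compare both numbers with $n\lambda_0/2$. By the Chernoff bounds and (4.1), some pair runs out of entries with probability at most $2nk\,e^{-n\lambda_0/12}<0.1$.

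Now run the learner on the simulated data and call its output $\hat R$. Set $\hat\sigma_t=1$ if $\hat R(y_t)\ge\hat R(z)$, and $\hat\sigma_t=-1$ otherwise. If the simulation fails, choose $\hat\sigma$ arbitrarily. Let $i$ be a tight state of a group with $\hat\sigma_t\ne\sigma_t$, say with $x_{ia}=0$. Then $\tau_i=\sigma_t=-\hat\sigma_t$, so
$$
D_{ia}\hat R=\tfrac14\tau_i\bigl(\hat R(y_t)-\hat R(z)\bigr)\le0.
$$
By Lemma 3.1, state $i$ is unexplained. Lemma 4.2 shows that the learner fails with probability at least $0.9-0.1$ on average over the ensemble, and hence on one of its members. ∎

In Model G the theorem also holds if a state is called unexplained when $a_1$ is not its unique optimal action under $\hat R$. It suffices to define $\hat\sigma$ from the optimal value function, whose restriction to the core does not depend on the hidden parameters. The upper bound below concerns Definition 2.2 only.

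## 5 A Matching Upper Bound

We again reduce both models to Poisson counts. For every state $i$ and every action $a$, let
$$
\nu_{ia}=\begin{cases}(1-\gamma)P_a(i)(I-\gamma P_{a_1})^{-1}&\text{in Model G},\\ nP_a(i)&\text{in Model U}.\end{cases}
$$
For $a\ne a_1$, put $d_{ia}=\nu_{ia_1}-\nu_{ia}=(b/\beta)F_{ai}$. In Model G the $\nu_{ia}$ are probability vectors. In both models,
$$
0\le\nu_{ia}(u)\le2,\qquad\|d_{ia}\|_2^2\le2,\qquad d_{ia}R^*\ge b. \tag{5.1}
$$
A *table of intensity $\lambda$* is a family of independent counts $H_{ia}(u)\sim\mathrm{Poi}(\lambda\nu_{ia}(u))$. By Poisson thinning, a table can be split into independent tables whose intensities sum to at most $\lambda$.

**Lemma 5.1.** *Let $\lambda\ge\lambda_0$. In either model, $m=\lceil16N\lambda\rceil$ samples produce a table of intensity $\lambda$, except on an event of probability at most $0.1$.*

*Proof.* In Model G, use a $\mathrm{Poi}(N\lambda)$ number of trajectories. This number exceeds $m$ with probability at most $1/16$. After the first transition, follow the expert for $r\ge0$ further steps, where $r$ has probability $(1-\gamma)\gamma^r$. A trajectory that starts with $(i,a)$ then ends at a state with law $\nu_{ia}$. Count the endpoints.

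In Model U, the expert's counts can be simulated. For each other pair, count the first $\mathrm{Poi}(n\lambda)$ entries of its list from the proof of Theorem 4.1. By (2.1), the number of visits dominates a binomial variable of mean at least $4n\lambda$. Comparing both numbers with $2n\lambda$, all the required entries are observed except with probability at most $2nk\,e^{-n\lambda/3}<0.1$. ∎

When $L$ is comparable to $\ell$, it is enough to estimate the rows separately. The next two lemmas are proved in the appendix.

**Lemma 5.2.** *A table of intensity $576\ell/b^2$ yields an $\alpha$-accurate reward with probability at least $0.9$.*

When $L$ is much larger than $\ell$, there are too few samples to test a reward at any single state. We instead take weak votes at each state and combine them through a polynomial. We use the convention $\operatorname{sgn}0=0$.

**Lemma 5.3.** *Let $X,Y$ be independent Poisson variables with $\mathbb EX+\mathbb EY\le w$ and $\mathbb EX-\mathbb EY=\Delta\ge0$. Then*
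$$
\mathbb E\operatorname{sgn}(X-Y)\ge0.4\min\{1,\Delta/\sqrt{1+w}\}.
$$

**Lemma 5.4.** *Suppose $L\ge100\ell$. For an integer $j\ge1$ and a number $w>0$, put $K=\max\{1,1/w\}$ and $\eta=b\sqrt{\max\{1,w\}}/120$. If*
$$
\eta\le\tfrac13,\qquad j\sqrt\eta\ge2\ell,\qquad(8K)^j\le e^{L/8}, \tag{5.2}
$$
*then a table of intensity $jw/4$ yields an $\alpha$-accurate reward with probability at least $0.9$.*

*Proof.* The assumption on $L$ gives $L\ge100$ and $n\ge nb=e^{L-\ell}-1\ge e^{3L/4}$.

*A finite set of rewards.* Let $\mathcal N=\{R\in\frac b{4L}\mathbb Z^n:\|R\|_1\le1\}$. Summing a geometric series in each coordinate gives $\sum_{v\in\mathbb Z^n}e^{-L\|v\|_1/2}\le\exp(3ne^{-L/2})$. Each $v$ with $\|v\|_1\le4L/b$ contributes at least $e^{-2L^2/b}$ to this sum. Therefore
$$
\log|\mathcal N|\le2L^2/b+3ne^{-L/2}\le4ne^{-L/2}. \tag{5.3}
$$

Round the coordinates of $R^*$ independently and without bias to neighboring multiples of $b/L$. The result $\tilde R$ has $\mathbb E\|\tilde R\|_1=1$. By Hoeffding's inequality and (5.1),
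$$
\mathbb P(d_{ia}\tilde R<b/2)\le e^{-L^2/4}\le e^{-L}/k.
$$
By Markov's inequality, some outcome has $\|\tilde R\|_1\le4$ and has $\min_ad_{ia}\tilde R\ge b/2$ at all but $2ne^{-L}$ states. Then $R^\circ=\tilde R/4$ belongs to $\mathcal N$ and has $\min_ad_{ia}R^\circ\ge b/8$ at those states.

*Votes.* Split the table into $j$ independent tables of intensity $w/4$. Fix $R\in\mathcal N$, an action $a\ne a_1$ and a state $i$. In each table, every observation counted in $H_{ia_1}(u)$ casts the vote $\operatorname{sgn}R(u)$ with probability $|R(u)|$. Every observation counted in $H_{ia}(u)$ casts the opposite vote with the same probability. These choices are independent.

The numbers $X_r,Y_r$ of positive and negative votes in table $r$ are independent Poisson variables. Their means differ by $w\,d_{ia}R/4$ and sum to at most $w$. The variables $\xi_r=K\operatorname{sgn}(X_r-Y_r)$ are independent and have a common mean $\mu$, with $|\mu|\le K\min\{1,w\}=1$. By Lemma 5.3 and symmetry, $\mu\le0$ if $d_{ia}R\le0$. If $d_{ia}R\ge b/8$, the same lemma gives
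$$
\mu\ge\min\Bigl\{0.4,\frac{Kwb}{80\sqrt{1+w}}\Bigr\}\ge\eta.
$$

*The polynomial.* Using the roots $\rho_r$ of $T_j$, define
$$
\hat\psi_{ia}(R)=1+2^{j-1}\prod_{r=1}^j(1+\eta-\xi_r-\rho_r).
$$
Each factor has size at most $4K$, so $|\hat\psi_{ia}(R)|\le(8K)^j\le e^{L/8}$. By independence, its mean is $\psi_{ia}(R)=1+T_j(1+\eta-\mu)$, which is nonnegative. Moreover, by (2.3) and (5.2),
$$
\psi_{ia}(R)\le2\ \text{ if }d_{ia}R\ge b/8,\qquad\psi_{ia}(R)\ge\tfrac12e^{2\ell}\ \text{ if }d_{ia}R\le0. \tag{5.4}
$$

*The estimator.* Let $\hat\Psi_a(R)$ and $\Psi_a(R)$ be the averages of $\hat\psi_{ia}(R)$ and $\psi_{ia}(R)$ over the states. Return a reward $\hat R\in\mathcal N$ that minimizes $\max_a\hat\Psi_a(R)$.

For fixed $a$ and $R$, the terms from different states are independent. By Hoeffding's inequality and (5.3), we have $|\hat\Psi_a(R)-\Psi_a(R)|\le1$ for all $a$ and all $R\in\mathcal N$, except with probability at most
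$$
2k|\mathcal N|\exp\bigl(-\tfrac12ne^{-L/4}\bigr)\le\exp\bigl(5ne^{-L/2}-\tfrac12ne^{-L/4}\bigr)\le0.1.
$$
By (5.4), $\Psi_a(R^\circ)\le2+2e^{-L}e^{L/8}\le3$ for every $a$. Outside the exceptional event, it follows that $\Psi_a(\hat R)\le5$ for every $a$. By nonnegativity and (5.4), the fraction of states with $d_{ia}\hat R\le0$ is at most $10e^{-2\ell}<\alpha/k$. Summing over the actions shows that $\hat R$ is $\alpha$-accurate. ∎

We can now state the main result.

**Theorem 5.1.** *Assume (2.2). In both Model G and Model U,*
$$
c\,N\frac{\ell^4}{b^2L^3}\,e^{-128\kappa}\ \le\ m^*\ \le\ C\,N\frac{\ell^4}{b^2L^3}\,e^{-\kappa/200}.
$$

*Proof.* The lower bound is Theorem 4.1. For the upper bound, we show that a table of intensity $CL\kappa^{-4}e^{-\kappa/200}$ gives success probability $0.9$. This intensity is at least $\lambda_0$, so Lemma 5.1 then gives success probability $0.8$ from trajectories. There are three cases.

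If $L<100\ell$, then $\kappa\le100$ and $\ell/b^2\le10^6L\kappa^{-4}$. Lemma 5.2 applies.

If $L\ge100\ell$ and $\kappa\le400$, use Lemma 5.4 with
$$
j=\lfloor L/20\rfloor\ge L/25,\qquad w=\max\Bigl\{1,\Bigl(\frac{480\ell^2}{bj^2}\Bigr)^2\Bigr\}.
$$
Then $K=1$ and $\eta=\max\{b/120,4\ell^2/j^2\}\le1/4$, so (5.2) holds. The intensity is at most $CL(1+\kappa^{-4})$, which has the required order because $\kappa\le400$.

If $L\ge100\ell$ and $\kappa>400$, use Lemma 5.4 with
$$
j=\lceil22\ell/\sqrt b\rceil\le23L/\kappa,\qquad w=8e^{-\kappa/184}\le1.
$$
Then $\eta=b/120$ and $(8K)^j=e^{j\kappa/184}\le e^{L/8}$, so (5.2) holds. The intensity is at most $46(L/\kappa)e^{-\kappa/184}\le CL\kappa^{-4}e^{-\kappa/200}$. ∎

The first corollary uses the margin $\beta_n=1/\sqrt{2n(n-1)(n-2)}$, at which [6, Corollary 4.1] gives the bound $\Omega(n\log n)$.

**Corollary 5.1.** *In Model U, under (2.2), exact recovery has sample complexity $\Theta(k\beta^{-2}\log(nk))$. For $k=2$ and $\beta=\beta_n$,*
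$$
m^*=\Theta\Bigl(\frac{n^3\log^4(1/\alpha)}{\log^3n}\Bigr),
$$
*which is $\Theta(n^3\log n)$ at $\alpha=1/n$.*

Thus the bound $\log n/(n^2\beta^2)$ of [6, Corollary 4.2] is short by a factor of order $n^2$ throughout its range.

**Corollary 5.2.** *In Model G, under (2.2), exact recovery takes $\Theta\bigl(nk\log(nk)/((1-\gamma)\beta)^2\bigr)$ trajectories. For fixed $k,\gamma,\alpha$ and $n\to\infty$, the sample complexity is as follows.*

| Margin | $m^*$ |
|---|---|
| $\beta\le1/n$ | $\Theta(n/\beta^2)$ |
| $1/n\le\beta\le1/\log^2n$ | $\Theta\bigl(n/(\beta^2\log^3(2n\beta))\bigr)$ |
| $\beta$ fixed | $n^{1-\Theta(\sqrt{(1-\gamma)\beta}/\log(k/\alpha))}$ |

*The constants in the last exponent are absolute.*

The trajectories in Lemma 5.1 have expected length $1/(1-\gamma)$. For fixed $\gamma$, the table therefore also gives the number of transitions. In its last row, the learner sees a vanishing fraction of the states.

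The bounds of Theorem 5.1 agree up to a constant factor whenever $\kappa$ is bounded. When $\kappa$ grows, we have not determined the constant in the exponent. Our estimators use exhaustive search, and we do not know whether these rates can be attained in polynomial time.

## A Omitted Proofs

### A.1 Proof of inequality (4.1)

Let $\Lambda=1+\log(1+n)$. Then $L/\ell\le\Lambda$, and $128\kappa\le\Lambda/4$ because $b$ is small. Hence
$$
\lambda_0\ge2^{-20}e^{-5}\,\ell\,\Lambda^{-3}e^{-\Lambda/4}\ge\ell/\sqrt n
$$
for $n\ge1/c_0$. Since $\ell\ge\max\{1,\log k\}$, we get $n\lambda_0\ge\ell\sqrt n\ge100\log(nk)$. ∎

### A.2 Proof of Lemma 5.2

Let $\lambda=576\ell/b^2$ and $h=\lceil\alpha n/2\rceil$. Put $\hat d_{ia}=(H_{ia_1}-H_{ia})/\lambda$ and $E_{ia}=\hat d_{ia}-d_{ia}$. By (5.1) and the Poisson moment generating function,
$$
\mathbb E\,e^{tE_{ia}(u)}\le e^{4t^2/\lambda}\qquad(|t|\le\lambda).
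$$
Fix a coordinate $u$, a set $J$ of $h$ states, and an action $a(i)\ne a_1$ and a sign $\varsigma_i$ for each $i\in J$. Different states are independent. Taking $t=\lambda b/24$ gives
$$
\mathbb P\Bigl(\sum_{i\in J}\varsigma_iE_{i,a(i)}(u)\ge hb/3\Bigr)\le e^{-h\lambda b^2/144}=e^{-4h\ell}.
$$
Since $n\le2h/\alpha\le(2/\alpha)^h$, the number of such choices is at most
$$
n\binom nh(2k)^h\le(8ek/\alpha^2)^h\le e^{3h\ell}.
$$
With probability at least $1-e^{-\ell}\ge0.9$, none of these events occurs.

In that case, Hölder's inequality gives $\sum_{i\in J}|E_{i,a(i)}R|<hb/3$ for all $J$, all $a(\cdot)$ and all $R$ with $\|R\|_1\le1$. For each such $R$, at most $h-1$ states therefore have $\max_a|E_{ia}R|\ge b/3$.

Return a reward $\hat R$ in the unit $\ell_1$ ball that minimizes the number of states with $\min_a\hat d_{ia}R\le2b/3$. This number is at most $h-1$ for $R^*$, and hence also for $\hat R$. Any other state that $\hat R$ leaves unexplained has $\max_a|E_{ia}\hat R|\ge b/3$. In total, at most $2(h-1)<\alpha n$ states are unexplained. ∎

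### A.3 Proof of Lemma 5.3

The case $\Delta=0$ follows by symmetry, so let $\Delta>0$ and $Z=X-Y$. For integers $v>0$ and $r\ge0$,
$$
\mathbb P(X=r+v,\,Y=r)\ge\mathbb P(X=r,\,Y=r+v).
$$
Thus $\mathbb P(Z=v)\ge\mathbb P(Z=-v)$. It follows that, for every $t$,
$$
\mathbb E\operatorname{sgn}Z\ge\mathbb E\sin(tZ)=e^{-(\mathbb EX+\mathbb EY)(1-\cos t)}\sin(\Delta\sin t),
$$
where the equality comes from the characteristic function of $Z$. Take $t=\min\{(1+w)^{-1/2},1/\Delta\}$. The exponential factor is at least $e^{-1/2}$. Since $\sin y\ge0.84y$ on $[0,1]$, the other factor is at least $0.84^2\Delta t$. Their product is at least $0.4\Delta t$. ∎

### A.4 Proof of Corollaries 5.1 and 5.2

If $\alpha=1/n$, then $\ell=\log(nk)$, $\ell\le L\le2\ell$ and $\kappa\le2$. Theorem 5.1 gives $m^*=\Theta(N\log(nk)/b^2)$ in both models.

In Model U with $k=2$ and $\beta=\beta_n$, we have $b=\Theta(n^{-1/2})$, $L=\Theta(\log n)$, $\kappa=O(1)$ and $N/b^2=\Theta(n^3)$. This proves Corollary 5.1.

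In Model G with $k,\gamma,\alpha$ fixed, $\ell$ is constant and $L=\Theta(\log(2+n\beta))$. If $\beta\le1/\log^2n$, then $\kappa=O(1)$, which gives the first two rows of the table. If $\beta$ is fixed, then $\kappa=(1+o(1))\sqrt b\,\log n/\ell$, which gives the third. ∎
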